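# A SHORT PROOF OF THE CAPACITY–FEASIBILITY TRADE-OFF FOR HYPERBOLIC ENTAILMENT CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nontrivial transitive entailment cones in hyperbolic space must avoid a ball around the origin, and the radius of that ball limits every aperture. This capacity–feasibility trade-off is the central theoretical result of Anonymous (2026). Its proof there rests on two results of Ganea et al. (2018): a lemma excluding obtuse apertures and a monotonicity theorem. We prove the trade-off directly from the definition of transitivity, by following one boundary ray to its last crossing of a sphere. The argument uses one Euclidean identity for circles, needs neither hyperbolic trigonometry nor continuity of the aperture, and gives both earlier results as by-products. We also shorten the proof that the relaxed cones of Anonymous (2026) lose no capacity, replacing an analysis of the log-gamma function by a one-line bound on a mean.

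## 1 INTRODUCTION

Hierarchies are partial orders, and an embedding of a hierarchy should preserve the order. *Entailment cones* (Ganea et al., 2018) do so by attaching to each point of hyperbolic space an outward cone that holds its descendants. The order requires **transitivity**: a cone that contains a point also contains that point's cone. Such cones are now used in word embeddings and in vision-language models (Desai et al., 2023).

Transitivity has a price. Anonymous (2026, Proposition 3.2 and Corollary 3.3), hereafter the *source paper*, shows that nontrivial transitive cones are undefined on a ball of some radius $\varepsilon>0$. It also shows that they are nowhere wider than the standard cones with the same $\varepsilon$, so their total aperture, or *capacity*, vanishes as $\varepsilon\to0$. The deduction given there is short because the geometry is imported. Counted from the definition of transitivity, it has the four stages in Table 1.

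Table 1: The two routes from transitivity to the trade-off (notation in §3).

| Conclusion | Existing route | This paper |
|---|---|---|
| $\psi\le\pi/2$ | Separate lemma, by contradiction and continuity | Not needed; by-product of (3) |
| $h$ is non-increasing | That lemma, a boundary comparison, and the hyperbolic sine law | Not needed; by-product of (3) |
| $\psi\le\psi_K$ | Limit argument from the first two rows | A boundary comparison, a Euclidean identity, and an infimum |
| $\varepsilon>0$ | Another limit argument | The case $K=0$ of the previous row |

In this paper, one inequality replaces the four stages. The main simplification is to compare two cones at the *last* point where a boundary ray meets a given sphere. The ray is heading outward there, so its angle with the radius is at most $\pi/2$ whatever the aperture was. Obtuse apertures therefore need no separate treatment. The whole proof is Appendix A, and it applies to arbitrary apertures on arbitrary sets of radii.

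We then treat the companion result, the construction of relaxed cones that escape the trade-off (source paper, Theorem 5.1 and Corollary H.2). Verifying the construction already takes only a few lines, and we claim no improvement to that step. The longer step is the capacity guarantee, for which we give a shorter proof covering more densities.

## 2 BACKGROUND

### 2.1 Related work

The closest argument is that of Ganea et al. (2018, Lemma 2 and Theorem 3). They also observed that a ball must be excluded and that the standard cones are the widest on $[\varepsilon,1)$. The idea of placing a child on the boundary of its parent's cone and comparing angles is theirs, and we keep it. (Our description of their appendix proofs, here and in Table 1, is from memory.) The quantity conserved along a geodesic is classical: it is Clairaut's invariant, and our derivation is the usual power-of-a-point computation. What we add is the last-crossing step and the resulting single argument.

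Yu et al. (2024) identify the standard cones with the shadows cast by a ball-shaped light source. This explains why those particular cones are transitive, but does not bound an arbitrary transitive aperture. We borrow their description to show that the bound is attained. Gao et al. (2026) characterize transitivity for regions defined by the radial gap between parent and child. Those regions are not geodesic cones and lie outside the present setting.

Capacity, budgets, and the relaxed cones of §4 are due to the source paper.

### 2.2 The Poincaré ball model

**Geodesics** Let $n\ge2$ and $\mathbb D^n=\{x\in\mathbb R^n:\|x\|<1\}$, with origin $O$. Hyperbolic angles in this model equal Euclidean angles. Each geodesic is a diameter or an arc of a circle that lies in a plane through $O$ and is orthogonal to the unit sphere. For a circle with center $c$ and radius $R$, orthogonality means $\|c\|^2=1+R^2$. A point of norm $r$ has hyperbolic distance $t=2\operatorname{arctanh}r$ from $O$.

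**Cones** For $x\ne O$ and $z\neq x$, let $\Xi(x,z)\in[0,\pi]$ be the angle at $x$ between the outward radial direction and the geodesic to $z$. The cone with apex $x$ and half-aperture $\theta\in[0,\pi)$ consists of $x$ and all $z$ with $\Xi(x,z)\le\theta$. It is the image of a round Euclidean cone under the homeomorphism $\exp_x$. Hence a point $z\ne x$ is interior to it exactly when $\Xi(x,z)<\theta$.

## 3 ENTAILMENT CONES AND THE TRADE-OFF

An **aperture** is a function $\psi:D\to[0,\pi)$ on a nonempty set $D\subseteq(0,1)$. For $\|x\|\in D$, let $\mathfrak S_x$ be the cone at $x$ with half-aperture $\psi(\|x\|)$. We call $\psi$ **transitive** if

$$y\in\mathfrak S_x\ \Longrightarrow\ \mathfrak S_y\subseteq\mathfrak S_x\qquad\text{whenever }\|x\|,\|y\|\in D.$$

This is the setting of Ganea et al. (2018) with continuity omitted. As in the source paper, put

$$h_{\max}(r):=\frac{r}{1-r^2},\qquad h(r):=h_{\max}(r)\sin\psi(r).\tag{1}$$

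The function $h_{\max}$ increases strictly from $h_{\max}(0)=0$. For $K\ge0$, the **standard cones** have aperture

$$\psi_K(r):=\arcsin\frac{K}{h_{\max}(r)},\tag{2}$$

defined for those $r\in(0,1)$ with $h_{\max}(r)\ge K$.

**Theorem 3.1 (Capacity–feasibility trade-off).** *Let $\psi$ be transitive. For all $\rho\le r$ in $D$,*

$$\psi(r)\ \le\ \arcsin\frac{h(\rho)}{h_{\max}(r)}.\tag{3}$$

*Consequently, with $\varepsilon:=\inf D$ and $K:=h_{\max}(\varepsilon)$, we have $\psi\le\psi_K$ on $D$. In particular, $\varepsilon>0$ unless $\psi\equiv0$.*

Appendix A contains the proof. Inequality (3) shows that $\psi\le\pi/2$, and taking sines then gives $h(r)\le h(\rho)$. These are Lemma 2 and Theorem 3 of Ganea et al. (2018).

The source paper phrases its Proposition 3.2 for a prescribed non-increasing $h\geq 0$, with $D=\{h\le h_{\max}\}$ and $\psi=\arcsin(h/h_{\max})$. In that formulation (3) holds by hypothesis, so the last step of Appendix A gives the same conclusions. Moreover, $h-h_{\max}$ is decreasing, so $D$ agrees with the domain of $\psi_K$ except possibly at $\varepsilon$.

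For measurable $D$ and $\psi$, the **capacity** is the integral of $\sin\psi$ with respect to the hyperbolic radius $t$:

$$C(\psi):=\int_D\sin\psi(r)\,\frac{2\,dr}{1-r^2}.\tag{4}$$

**Corollary 3.2 (Largest capacity).** *Let $0<\varepsilon<1$ and $K=h_{\max}(\varepsilon)$. Among measurable transitive apertures with $\inf D=\varepsilon$, the capacity is maximized by $\psi_K$, and*

$$C(\psi_K)=\frac{2\varepsilon}{1-\varepsilon^2}\log\frac1\varepsilon.$$

*This maximum tends to $0$ as $\varepsilon\to0$.*

The proof, including the transitivity of $\psi_K$, is in Appendix B.

## 4 RELAXED CONES AND THEIR CAPACITY

The source paper avoids the trade-off by letting $h$ increase. Cones defined on all of $(0,1)$ are **$(0,\delta)$-transitive** if $h+\delta$ is non-increasing, where the function $\delta\ge0$ is called a **budget**.

Fix $K>0$ and use the coordinate $s:=h_{\max}(r)/K\in(0,\infty)$, in which $\sin\psi_K=1/s$ for $s\ge1$. The relaxed cones are built from a probability density in $s$. The source paper uses the maximum-entropy densities

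$$p_q(s):=e^{-(a_qs)^q}\quad(1\le q<\infty),\qquad p_\infty:=\mathbf 1_{[0,1]},$$

where $a_q>0$ makes the integral over $[0,\infty)$ equal to $1$. We do not need the value of $a_q$.

**Theorem 4.1 (Cones defined at every nonzero point).** *Let $p$ be a non-increasing probability density on $[0,\infty)$ with $p(0)=1$, distribution function $P$, and mean $m$. Put*

$$\psi:=\arcsin\frac{P(s)}s,\qquad\delta:=K\bigl(1-P(s)\bigr).$$

- *(i) The aperture $\psi$ is defined on all of $(0,1)$ and is $(0,\delta)$-transitive. The budget $\delta$ is pointwise minimal, and $\psi-\psi_K\to0$ as $r\to1$.*
- *(ii) If $m\le1$, then $C(\psi)>C(\psi_K)$.*
- *(iii) Every $p_q$ with $1\le q\le\infty$ has $m\le1$.*

Appendix C contains the proof. Part (i) is Theorem 5.1 of the source paper, and parts (ii) and (iii) imply its Corollary H.2.

**Discussion** Like the source paper, we split the capacity integral at $s=1$ and compare a decreasing weight with its value there. The source paper leaves a factor $1/s$ outside the weight. It must then determine the sign of $\int p_q(s)\log s\,ds$, using the gamma distribution, two derivatives of $\log\Gamma$, and Euler's constant. We include $1/s$ in the weight, and only the ordinary mean remains. The longer computation does give a better numerical lower bound on the gain in capacity, but the stated result does not require it.

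## 5 CONCLUSION

The function $h$ is the reciprocal of the Euclidean diameter of the circles that bound a cone. Comparing two cones where a boundary ray leaves a sphere for the last time turns this fact into the capacity–feasibility trade-off, with no regularity assumption on the aperture. For the relaxed cones, the capacity guarantee follows from the defining density having mean at most $1$.

## A PROOF OF THEOREM 3.1

*Proof.* **An invariant.** At a point $z\ne O$ of an oriented geodesic, let $\alpha(z)\in[0,\pi]$ be the angle between the geodesic and the outward radial direction. We claim that $h_{\max}(\|z\|)\sin\alpha(z)$ is constant. On a diameter it is $0$. On a circle with center $c$ and radius $R$, expanding $1+R^2=\|z+(c-z)\|^2$ gives

$$1-\|z\|^2=2\langle z,c-z\rangle=2R\,\|z\|\sin\alpha(z).$$

The second equality holds because $c-z$ is a normal of length $R$ in the plane of the circle, and the inner product is positive by the first equality. So the constant is $1/(2R)$.

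**The last crossing.** Take $x$ of norm $\rho$ and a geodesic ray leaving $x$ at angle $\alpha(x)=\psi(\rho)$. The norm along the ray starts at $\rho\le r$ and tends to $1$, so the ray has a last point $y$ of norm $r$, possibly $x$ itself. Beyond $y$ the norm exceeds $r$, hence $\alpha(y)\le\pi/2$.

Let $z$ be a point of the ray beyond $y$. Since $\Xi(x,z)=\psi(\rho)$, it is not interior to $\mathfrak S_x$. Transitivity gives $\mathfrak S_y\subseteq\mathfrak S_x$, so $z$ is not interior to $\mathfrak S_y$ either. Therefore

$$\psi(r)\ \le\ \Xi(y,z)\ =\ \alpha(y)\ =\ \arcsin\frac{h(\rho)}{h_{\max}(r)},$$

where the last equality compares the invariant at $x$ and at $y$. This is (3).

**The infimum.** In (3), use $h(\rho)\le h_{\max}(\rho)$ and take the infimum over $\rho\in D$ with $\rho\le r$. This gives $\psi(r)\le\psi_K(r)$. If $\varepsilon=0$, then $K=0$ and $\psi\equiv0$. □

## B PROOF OF COROLLARY 3.2

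*Proof.* We have $D\subseteq[\varepsilon,1)$, and $\psi\le\psi_K\le\pi/2$ by Theorem 3.1. Hence

$$C(\psi)\le C(\psi_K)=\int_\varepsilon^1\frac{2K}{r}\,dr=\frac{2\varepsilon}{1-\varepsilon^2}\log\frac1\varepsilon,$$

which tends to $0$ with $\varepsilon$.

It remains to check that $\psi_K$ is itself transitive. This is known (Ganea et al., 2018), and the source paper takes it as given. For completeness, we prove it using the shadow description of Yu et al. (2024).

Pass to the Klein model by the radial map $z\mapsto2z/(1+\|z\|^2)$, which sends geodesics to straight chords. Let $B$ be the image of the closed ball of radius $\varepsilon$ about $O$. For $x$ not interior to $B$, let $\Gamma_x$ be the closed convex cone generated by $\{x-b:b\in B\}$. Then $x+\Gamma_x$ is a round cone about the outward axis, and is a half-space when $x\in\partial B$. Its boundary rays lie on lines tangent to $B$, and the norm increases along them.

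In the Poincaré model, these lines are geodesics tangent to the sphere of radius $\varepsilon$. Their invariant from Appendix A is $h_{\max}(\varepsilon)=K$, so the rays leave the apex at angle $\psi_K$. Thus the standard cone at $x$, drawn in the Klein model, is the part of $x+\Gamma_x$ inside the unit ball.

If $y$ belongs to this cone, then $y-b=(y-x)+(x-b)\in\Gamma_x$ for every $b\in B$. Hence $\Gamma_y\subseteq\Gamma_x$, and so $y+\Gamma_y\subseteq x+\Gamma_x$. □

## C PROOF OF THEOREM 4.1

*Proof.* (i) This verification follows the source paper. Since $p\le1$, we have $P(s)\le s$, so $\psi$ is defined for every $s>0$. By (1), $h=KP(s)$, so $h+\delta\equiv K$ with $\delta\ge0$. Any budget $\delta'$ for the same cones satisfies

$$h(r)+\delta'(r)\ \ge\ \lim_{r'\to1}h(r')=K,$$

that is, $\delta'\ge\delta$. Finally, $0\le\psi\le\psi_K$ for $s\ge1$, and $\psi_K\to0$ as $r\to1$.

(ii) Since $\sinh t=2h_{\max}(r)=2Ks$, we have $dt/s=w(s)\,ds$ with

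$$w(s):=\frac{2K}{s\sqrt{1+4K^2s^2}}.$$

The weight $w$ is strictly decreasing, and $P(s)>0$ for $s>0$. Therefore

$$
\begin{aligned}
C(\psi)-C(\psi_K)&=\int_0^1Pw\,ds-\int_1^\infty(1-P)\,w\,ds\\
&>w(1)\Bigl[\int_0^1P\,ds-\int_1^\infty(1-P)\,ds\Bigr]=w(1)\,(1-m)\ \ge\ 0,
\end{aligned}
$$

where we used $m=\int_0^\infty(1-P)\,ds$. All the integrals are finite, because $Pw\le2K$, $w\le s^{-2}$, and $m\le1$.

(iii) For $s,u\ge0$ we have $p_q(s+u)\le p_q(s)\,p_q(u)$. For finite $q$ this follows from $(s+u)^q\ge s^q+u^q$, and for $q=\infty$ it is immediate. This is the "new better than used" inequality of reliability theory (Barlow & Proschan, 1975), and, as is customary there, we integrate it:

$$m=\int_0^\infty v\,p_q(v)\,dv=\int_0^\infty\!\!\int_0^\infty p_q(s+u)\,ds\,du\ \le\ \Bigl(\int_0^\infty p_q\Bigr)^2=1.\qquad\square$$
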